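\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage{parskip}
\usepackage{hyperref}
\usepackage[scale=0.75]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{mydef}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Sharp dimension and query bounds for non-convex objectives with low-rank Hessians}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The quantum negative curvature algorithm of Zhang, Hsieh, Liu and Tao is designed for an objective $f:\R^d\to\R$ with $L$-Lipschitz gradient and a Hessian of rank $r\ll d$. We ask how many variables $f$ can really have if this assumption holds at every point. Suppose that $f$ is analytic or has constant Hessian rank, and that one Hessian of rank $r$ has $p$ positive and $q$ negative eigenvalues. We prove that the columns of all the Hessians of $f$ together span at most $r+pq\le r+r^2/4$ dimensions. Values of regularized matrix games attain this bound. Without analyticity or constant rank, $f$ can depend on all $d$ variables. We prove that it can nevertheless be minimized globally to accuracy $\epsilon$ with $\Theta(LR^2/\epsilon)^{r/2}$ classical or $\Theta(LR^2/\epsilon)^{r/4}$ quantum function evaluations, where $R$ bounds the norm of a minimizer. Both bounds are independent of $d$ and optimal up to the absolute constant in the base.
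\end{abstract}

\section{Introduction}

Second-order methods for non-convex optimization leave a saddle point along an eigenvector of the Hessian $H(x)=\nabla^2f(x)$ with negative eigenvalue. Zhang, Hsieh, Liu and Tao \cite{ZHLT} gave a quantum algorithm that finds this eigenvector with a number of queries polylogarithmic in the dimension $d$. They assume
\begin{equation}\label{eq:assumption}
\|\nabla f(x)-\nabla f(x')\|\le L\|x-x'\|,\qquad \rank H(x)\le r,
\end{equation}
with $r$ much smaller than $d$. To read the answer out, they select $r$ columns of $H(x)$ that span its column space and return the coordinates of the eigenvector in that basis. They propose using this description in the updates of an iterative optimizer.

A single call needs the rank condition at a single point. An optimizer needs it wherever the iterates go, and the Hessians at different points are not independent matrices. The obvious way to satisfy \eqref{eq:assumption} everywhere is for $f$ to depend on only $r$ linear combinations of its variables, in which case one basis serves forever. If the column space can keep turning as $x$ moves, new columns are needed again and again, and the problem appears to be truly high-dimensional. This leads to the following question.

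\noindent\textbf{Moving Column Space problem:}
\textit{Suppose that $f\in C^2(\R^d)$ satisfies \eqref{eq:assumption} everywhere. How large can}
\begin{equation}\label{eq:N}
N(f)=\dim\operatorname{span}\{\text{columns of }H(x):x\in\R^d\}
\end{equation}
\textit{be? Can the motion of the column space make $f$ harder to minimize than a function of $r$ variables?}

\subsection{Related work}

Earlier results come from optimization, where low rank is a modelling assumption, and from geometry, where it is a condition on the Gauss map of the graph of $f$.

\textbf{Low-rank optimization:}
Random embedding methods \cite{Wang,CMO} reduce global minimization to low dimension when $f$ varies only in a \emph{fixed} subspace. Under pointwise conditions on the Hessian, the guarantees we know concern stationary points or objectives whose stationary points are global minima \cite{Yue,CR,TraceNorm}. The paper \cite{TraceNorm} also gives an objective of Hessian rank at most four whose curvature directions span nearly all of $\R^d$. Experiments on neural networks find a leading Hessian eigenspace that changes little during training \cite{GRD}. On the quantum side, the read-out of \cite{ZHLT} was developed further for a fixed matrix in \cite{ZHLT2}, and saddle points can be escaped with a polylogarithmic number of function evaluations \cite{ZLL}. These works do not address global minima.

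\textbf{Cylinder theorems:}
Hartman and Nirenberg \cite{HN} proved that $r=1$ forces $N(f)\le1$. For convex $f$ one has $N(f)\le r$ \cite{Sacksteder}, and there are extensions under lower bounds on the Ricci curvature \cite{GF}. For indefinite Hessians, Sacksteder's example \cite{Sacksteder} shows that the column space can move when $r=2$. The closest result to ours is the rank-two analysis of Dajczer and Gromoll \cite{DG}, recalled in \cite{Jimenez}. When the kernel leaves are complete, the splitting tensors, which describe this motion, span at most one dimension. If a nonzero one is invertible, the hypersurface is a cylinder over a three-dimensional one. We know of no earlier bound on $N(f)$ independent of $d$ for indefinite Hessians of rank $r\ge3$ under the hypotheses of Theorem~\ref{thm:main} below.

Several of our tools are borrowed. The straightness and completeness of the kernel leaves, and the resulting absence of real eigenvalues, are classical \cite{HN,Ferus}. The count in Lemma~\ref{lem:count} belongs to the theory of affine spaces of matrices of constant rank \cite{Rubei}. Lemma~\ref{lem:local} adapts the usual proof of Korn's inequality. Lemma~\ref{lem:gauss} is modelled on Klartag's decomposition \cite{Klartag} of Gaussian measure into low-dimensional Gaussians centred on a complex variety, which uses Eldan's stochastic localization \cite{Eldan}.

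\subsection{Our contribution}

We answer the two parts of the problem in turn: 1) the exact maximum of $N(f)$, and 2) the classical and quantum query complexity of global minimization.

\textbf{Common column space:}
The column space can move, but the number of new directions is at most the product of the numbers of positive and negative eigenvalues.

\begin{theorem}\label{thm:main}
Let $f\in C^2(\R^d)$ satisfy \eqref{eq:assumption} everywhere, and suppose that $f$ is real analytic or that $\rank H$ is constant. If some $H(x_0)$ has $p$ positive and $q$ negative eigenvalues with $p+q=r$, then
\[
N(f)\le r+pq\le r+\lfloor r^2/4\rfloor .
\]
\end{theorem}

\begin{theorem}\label{thm:sharp}
Let $r=p+q\ge1$ and $r\le d\le r+pq$. There is an analytic $f:\R^d\to\R$ with $3$-Lipschitz gradient and $N(f)=d$ whose Hessian has exactly $p$ positive and $q$ negative eigenvalues at every point.
\end{theorem}

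In the setting of Theorem~\ref{thm:main}, suppose that an optimizer keeps the basis selected at $x_0$ and appends a Hessian column whenever it meets one outside the current span. Then it appends at most $pq$ columns, however long it runs. With one negative eigenvalue, $2r-1$ columns express every negative curvature direction at every point.

The two theorems also determine how small the rank can be for an objective that uses all its variables.

\begin{corollary}\label{cor:rank}
If $f$ is analytic, has Lipschitz gradient, and has $N(f)=d$, then
\[
\rank H(x)\ge\lceil2\sqrt{d+1}\,\rceil-2\qquad\text{for almost every }x.
\]
This bound is attained for every $d$.
\end{corollary}

Thus an analytic objective in the regime $r=\mathrm{polylog}(d)$ of \cite{ZHLT} is, up to a linear term, a function of $\mathrm{polylog}(d)$ linear coordinates.

\textbf{Global minimization:}
If $f$ is not analytic and the rank may drop, then $N(f)=d$ is possible already for $r=2$ (Appendix~\ref{app:examples}). The extra directions turn out not to make minimization harder.

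\begin{theorem}\label{thm:queries}
Let $1\le r\le d$ and $\kappa=LR^2/\epsilon\ge200$. Consider all $f\in C^2(\R^d)$ that satisfy \eqref{eq:assumption} everywhere and have a global minimizer of norm at most $R$. The number of function evaluations needed to find $x\in\R^d$ with $f(x)\le\min f+\epsilon$, with probability at least $2/3$, is
\begin{align*}
&\Omega\big((\kappa/48)^{r/2}\big)\ \text{ and }\ O\big((600\kappa)^{r/2}\big)&&\text{for classical algorithms},\\
&\Omega\big((\kappa/48)^{r/4}\big)\ \text{ and }\ O\big((600\kappa)^{r/4}\big)&&\text{for quantum algorithms}.
\end{align*}
All implied constants are absolute.
\end{theorem}

The lower bounds are the standard ones for functions of $r$ variables. The new part is that they can be matched when no fixed subspace exists. The upper bounds need only that each Hessian has at most $r$ \emph{positive} eigenvalues, and they tolerate a tail of small ones (Theorem~\ref{thm:hit}).

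Section~\ref{sec:prelim} fixes notation and states the tools. Section~\ref{sec:space} proves Theorems~\ref{thm:main} and~\ref{thm:sharp}, Section~\ref{sec:global} proves Theorem~\ref{thm:queries}, and Section~\ref{sec:conclusion} concludes.

\section{Preliminary}\label{sec:prelim}

\subsection{Notations and definitions}

We write $\|\cdot\|$ for the Euclidean norm and the operator norm, and $\|\cdot\|_F$ for the Frobenius norm. Spaces of matrices carry the Frobenius inner product. A symmetric matrix has \emph{inertia} $(p,q)$ if it has $p$ positive and $q$ negative eigenvalues. Its eigenvalues are ordered as $\lambda_1\ge\lambda_2\ge\cdots$.

\begin{mydef}
For $1\le r\le d$, the class $\cF_d(L,r)$ consists of the $f\in C^2(\R^d)$ with $\|H(x)\|\le L$ and $\rank H(x)\le r$ for all $x$.
\end{mydef}

\begin{mydef}
The common column space of $f$ on $\cC\subseteq\R^d$ is $W(\cC)=\sum_{x\in\cC}\im H(x)$.
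\end{mydef}

By symmetry, $v\perp W(\cC)$ exactly when $H(x)v=0$ for all $x\in\cC$. In particular, $v\perp W(\R^d)$ exactly when $v^T\nabla f$ is constant. Hence $N(f)=\dim W(\R^d)$ is the least $n$ for which $f(x)=g(Qx)+c^Tx$ with $Q\in\R^{n\times d}$.

\subsection{Techniques}

\subsubsection{Oracle model and quantum search}

A query at $x$ returns $f(x)$. A quantum algorithm may query finitely many points in superposition. We count queries only, and treat the returned values as exact.

\begin{theorem}[\cite{DH,BBBV}]\label{thm:search}
The smallest entry of a list of length $n$ can be found with probability at least $7/8$ using $O(\sqrt n)$ quantum queries. Finding a unique marked item among $K\ge2$ items with probability $2/3$ requires $\Omega(\sqrt K)$ quantum queries, and $\Omega(K)$ classical queries.
\end{theorem}

\subsubsection{The Ne\v{c}as inequality}

\begin{theorem}[\cite{Necas,Bogovskii}]\label{thm:necas}
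There is a constant $c_r$ such that, for every open ball $D\subset\R^r$ and every $g\in L^2(D)$ with mean $\bar g$,
\[
\|g-\bar g\|_{L^2(D)}\le c_r\max_{1\le k\le r}\ \sup_{0\ne\zeta\in C_c^\infty(D)}\frac{\big|\int_Dg\,\partial_k\zeta\big|}{\|\nabla\zeta\|_{L^2(D)}} .
\]
\end{theorem}

The constant does not depend on $D$, because the two sides scale in the same way.

\subsubsection{Coordinates along the kernel}

Let $f\in\cF_d(L,r)$ with $r<d$, and let $H(x_0)$ have rank $r$ and inertia $(p,q)$. Use orthonormal coordinates $(y,z)\in\R^r\times\R^{d-r}$ centred at $x_0$, with $y$ along $\im H(x_0)$ and $z$ along $\ker H(x_0)$. Put $\Theta(y,z)=(\nabla_yf(y,z),z)$.

The next lemma is the classical completeness of the kernel leaves, combined with the Lipschitz bound. Appendix~\ref{app:proofs} proves it for $C^2$ functions.

\begin{lemma}\label{lem:chart}
There are an open neighbourhood $\cN$ of $x_0$, open balls $U\subset\R^r$ and $V\subset\R^{d-r}$, and $C^2$ maps $\phi:U\to\R$ and $\psi:U\to\R^{d-r}$ with the following properties, where $\psi_z=z^T\psi$.
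\begin{enumerate}
\item[(a)] $\Theta:\cN\to U\times V$ is a $C^1$ diffeomorphism, and $\nabla f(\Theta^{-1}(u,z))=(u,-\psi(u))$.
\item[(b)] $\nabla^2\phi(u)$ has inertia $(p,q)$ for all $u\in U$.
\item[(c)] For all $u,u'\in U$ and all $z\in\R^{d-r}$, however large,
\[
\|\nabla(\phi+\psi_z)(u)-\nabla(\phi+\psi_z)(u')\|\ge\|u-u'\|/L .
\]
\end{enumerate}
\end{lemma}

We call $\cN$ a \emph{chart}. It is connected, and $H$ has rank $r$ on it. For a fixed vector $v=(a,z)$, part (a) gives $v^T\nabla f(x)=a^Tu-\psi_z(u)$ with $u=\nabla_yf(x)$. The map $x\mapsto u$ has surjective derivative, so
\begin{equation}\label{eq:kernel}
H(x)v=0\quad\Longleftrightarrow\quad\nabla\psi_z(u)=a\qquad(x\in\cN).
\end{equation}
Define the linear space of symmetric matrices
\[
\cS_u=\{\nabla^2\psi_z(u):z\in\R^{d-r}\}.
\]
Letting $u'\to u$ in (c) shows that $A=\nabla^2\phi(u)$ and $\cS=\cS_u$ satisfy
\begin{equation}\label{eq:stable}
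\|(A+B)w\|\ge\|w\|/L\qquad\text{for all }B\in\cS,\ w\in\R^r .
\end{equation}

\section{Common Column Space}\label{sec:space}

By \eqref{eq:kernel}, bounding the common column space amounts to showing that most of the functions $\psi_z$ are affine.

\subsection{Challenges in bounding the dimension}

There are three steps. The first is to count the directions in which the column space can turn at one point. This is linear algebra, and the proof is in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:count}
Let $A$ be a symmetric $r\times r$ matrix of inertia $(p,q)$, and let $\cS$ be a linear space of symmetric matrices such that every matrix in $A+\cS$ is invertible. Then $\dim\cS\le pq$.
\end{lemma}

The second step is the main one. A pointwise count does not bound $N(f)$, just as a curve with one acceleration vector at each point can span any number of dimensions. The first example in Appendix~\ref{app:examples} behaves in this way. We use the \emph{uniformity} of \eqref{eq:stable} to exclude this behaviour on some small ball (Lemma~\ref{lem:local}).

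The third step is to pass from that ball to distant points. Since $f$ is only $C^2$, this needs a unique continuation argument (Lemma~\ref{lem:continuation}). Together the steps give a statement about every $f$ in the class.

\begin{theorem}\label{thm:component}
Let $f\in\cF_d(L,r)$, and let $H(x_0)$ have rank $r$ and inertia $(p,q)$. Let $\cC$ be the connected component of the open set $\{x:\rank H(x)=r\}$ that contains $x_0$. Then $\dim W(\cC)\le r+pq$.
\end{theorem}

\begin{proof}
We may assume $r<d$. Take a chart at $x_0$. Lemma~\ref{lem:local} gives a ball $D\subset U$ and a subspace $Z\subseteq\R^{d-r}$ of codimension at most $pq$ such that $\nabla\psi_z$ equals a constant $a(z)$ on $D$ for each $z\in Z$. The vectors $v=(a(z),z)$ with $z\in Z$ form a linear space of dimension at least $d-r-pq$.

Fix such a $v$, and let $G$ be the interior of $\{x\in\cC:H(x)v=0\}$. By \eqref{eq:kernel}, $G$ is nonempty. If $x_1\in\cC$ is in the closure of $G$, then a chart at $x_1$ meets $G$. Applying \eqref{eq:kernel} and Lemma~\ref{lem:continuation} in that chart shows that the whole chart lies in $G$. So $G$ is open and closed in $\cC$. Hence $G=\cC$ and $v\perp W(\cC)$.
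\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If the rank is constant, then $\cC=\R^d$. If $f$ is analytic and $H(x)v=0$ on the open set $\cC$, then $H(x)v=0$ everywhere. In both cases $W(\R^d)=W(\cC)$.
\end{proof}

\subsection{Local rigidity}

The key algebraic fact is that a space satisfying \eqref{eq:stable} cannot contain all the Hessians of a nonzero cubic form.

\begin{lemma}\label{lem:cubic}
Let $A$ and $\cS$ satisfy \eqref{eq:stable}. If $w\mapsto T_w$ is a linear map from $\R^r$ to $\cS$ with $T_wv=T_vw$ for all $v,w$, then it is zero.
\end{lemma}

\begin{proof}
Put $M_w=A^{-1}T_w$ and $c=1/(L\|A\|)$. Then $M_wv=M_vw$, and $\|(I+M_v)w\|\ge c\|w\|$ for all $v,w$. Since $w+M_wv=(I+M_v)w$, we get
\begin{equation}\label{eq:angle}
\dist(w,\im M_w)\ge c\|w\|\qquad\text{for all }w .
\end{equation}
If $M_w^2y=0$, then $(I+M_{sw})(y-sM_wy)=y$. Thus $\|y-sM_wy\|\le\|y\|/c$ for every real $s$, which forces $M_wy=0$. Therefore
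\begin{equation}\label{eq:split}
\R^r=\im M_w\oplus\ker M_w\qquad\text{for all }w .
\end{equation}

Now fix $w$ for which the rank $m$ of $M_w$ is as large as possible. We may assume $m\ge1$. Let $E=\im M_w$, and use \eqref{eq:split} to write $w=e+k$ with $e\in E$ and $M_wk=0$.

We claim that $M_vk\in E$ for all $v$. This is the usual argument for spaces of matrices of bounded rank \cite{Flanders}. Choose $y_1,\dots,y_m$ so that the $M_wy_i$ form a basis of $E$. If $M_vk\notin E$, then for small $s\ne0$ the vectors
\[
M_{w+sv}\,y_1,\ \dots,\ M_{w+sv}\,y_m,\quad M_{w+sv}(k/s)=M_vk
\]
are independent. This contradicts the maximality of $m$.

As $M_kv=M_vk$, the claim says that $\im M_k\subseteq E$. Put $w_s=e+sk=w-(1-s)k$. Then $\im M_{w_s}\subseteq E$ for all $s$. Some $m\times m$ minor of $M_{w_s}$ is a polynomial in $s$ that is nonzero at $s=1$, so $\im M_{w_s}=E$ for all but finitely many $s$. For those $s$, \eqref{eq:angle} gives
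\[
c\|e+sk\|\le\dist(e+sk,E)\le|s|\,\|k\| .
\]
Letting $s\to0$ gives $e=0$. Thus $w=k$ and $M_ww=0$.

The vectors $w$ for which $M_w$ has maximal rank are dense, so $M_ww=0$ for all $w$. Polarization and the symmetry $M_wv=M_vw$ give $M_w=0$ for all $w$.
\end{proof}

If $\psi$ were smooth, we could apply Lemma~\ref{lem:cubic} to third derivatives. For $C^2$ functions we apply it to weak third derivatives.

\begin{lemma}\label{lem:local}
In any chart there are an open ball $D\subset U$ and a subspace $Z\subseteq\R^{d-r}$ of codimension at most $pq$ such that $\psi_z$ is affine on $D$ for every $z\in Z$.
\end{lemma}

\begin{proof}
Write $B_z=\nabla^2\psi_z$. Choose $u_0\in U$ maximizing $\dim\cS_u$, and set $\cS=\cS_{u_0}$. By Lemma~\ref{lem:count}, $\dim\cS\le pq$. Let $\Pi$ be the orthogonal projection of the symmetric matrices onto $\cS^\perp$.

For a fully symmetric tensor $T=(T_{ijk})$, let $T_k$ be the matrix $(T_{ijk})_{ij}$. Lemma~\ref{lem:cubic} says that the linear map $T\mapsto(\Pi T_1,\dots,\Pi T_r)$ is injective. Hence
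\begin{equation}\label{eq:injective}
\max_{i,j,k}|T_{ijk}|\le C_1\max_k\|\Pi T_k\|_F ,
\end{equation}
with $C_1$ depending only on $\cS$.

Let $D$ be a ball centred at $u_0$ with closure in $U$, and let $\zeta\in C_c^\infty(D)$. The tensor
\[
T_{ijk}=\int_D(B_z)_{ij}\,\partial_k\zeta=\int_D\psi_z\,\partial_i\partial_j\partial_k\zeta
\]
is fully symmetric. By \eqref{eq:injective} and Cauchy--Schwarz, its entries are at most $C_1\|\Pi B_z\|_{L^2(D)}\|\nabla\zeta\|_{L^2(D)}$ in absolute value. Applying Theorem~\ref{thm:necas} to each entry of $B_z$ gives
\begin{equation}\label{eq:korn}
\|B_z-\bar B_z\|_{L^2(D)}\le C_2\|\Pi B_z\|_{L^2(D)} .
\end{equation}
Here $\bar B_z$ is the mean over $D$, and $C_2$ depends on neither $D$ nor $z$.

Choose $z_1,\dots,z_n$ so that the $B_{z_i}(u_0)$ form a basis of $\cS$. For $u$ near $u_0$ the matrices $B_{z_i}(u)$ remain uniformly independent, and by maximality they span $\cS_u$. Also $\Pi B_{z_i}(u)\to0$ as $u\to u_0$. We can therefore fix $D$ so small that
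\begin{equation}\label{eq:close}
\|\Pi B\|_F\le\frac{\|B\|_F}{2(C_2+1)}\qquad\text{for all }u\in D,\ B\in\cS_u .
\end{equation}

Let $Z$ be the kernel of the linear map $z\mapsto\bar B_z-\Pi\bar B_z\in\cS$. Its codimension is at most $pq$. For $z\in Z$, the matrix $\bar B_z$ is the mean of $\Pi B_z$, so $\|\bar B_z\|_{L^2(D)}\le\|\Pi B_z\|_{L^2(D)}$. With \eqref{eq:korn} and \eqref{eq:close},
\[
\|B_z\|_{L^2(D)}\le(C_2+1)\|\Pi B_z\|_{L^2(D)}\le\tfrac12\|B_z\|_{L^2(D)} .
\]
Hence $B_z=0$ on $D$.
\end{proof}

\subsection{Unique continuation}

\begin{lemma}\label{lem:continuation}
In any chart, if $\nabla\psi_z$ equals a constant $a$ on a nonempty open subset of $U$, then it equals $a$ on all of $U$.
\end{lemma}

\begin{proof}
Let $U_0$ be the interior of $\{u\in U:\nabla\psi_z(u)=a\}$, and suppose that $U_0\ne U$. Then $U_0$ has a boundary point in $U$. Take a point of $U_0$ sufficiently close to it, and let $D$ be the largest open ball around that point contained in $U_0$. The closure of $D$ lies in $U$ and contains a point $u_*\notin U_0$.

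Since $u_*\notin U_0$, there are $u_n\to u_*$ with $e_n=\nabla\psi_z(u_n)-a\ne0$. Passing to a subsequence, $e_n/\|e_n\|$ converges to a unit vector $e$. Fix $t\in\R$ and $u'\in D$, and apply Lemma~\ref{lem:chart}(c) to $u_n$ and $u'$ with $tz/\|e_n\|$ in place of $z$. In the limit,
\[
\|\nabla\phi(u_*)-\nabla\phi(u')+te\|\ge\|u_*-u'\|/L .
\]
Let $w$ point strictly into $D$ from $u_*$. Set $u'=u_*+sw$ and $t=\pm s$, divide by $s$, and let $s\downarrow0$. With $A=\nabla^2\phi(u_*)$ we obtain
\[
\min\{\|Aw-e\|,\|Aw+e\|\}\ge\|w\|/L .
\]
This holds for $w$ in an open half-space, and by continuity in its closure. The closure contains one of the two nonzero vectors $\pm A^{-1}e$, and for that vector the left side is zero. This is a contradiction.
\end{proof}

\subsection{Extremal objectives}

The extremal function is the value of a regularized zero-sum game, viewed as a function of the payoffs. The $pq$ additional variables are the entries of the payoff matrix.

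\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Fix a subspace $\mathcal X\subseteq\R^{p\times q}$ of dimension $d-r$, and write $x=(a,b,X)\in\R^p\times\R^q\times\mathcal X\cong\R^d$. On an open unit ball put $\beta(u)=-\frac12\log(1-\|u\|^2)$, so that $\nabla^2\beta\succeq I$. Define
\[
\Phi_x(u,v)=a^Tu+b^Tv+u^TXv-\beta(u)+\beta(v),\qquad
f(x)=\max_{\|u\|<1}\ \min_{\|v\|<1}\ \Phi_x(u,v).
\]
The inner minimum is attained at a unique point, which depends smoothly on $u$. Its value is at most $a^Tu-\beta(u)$, which tends to $-\infty$ as $\|u\|\to1$. So the outer maximum is attained, and we get a critical point $(u,v)$ of $\Phi_x$. It is the only critical point, because $\Phi_x$ is strictly concave in $u$ and strictly convex in $v$.

The Hessian of $\Phi_x$ in $(u,v)$ is $-M$, where
\[
M=\begin{pmatrix}\nabla^2\beta(u)&-X\\-X^T&-\nabla^2\beta(v)\end{pmatrix}.
\]
The diagonal blocks are positive and negative definite, so $M$ has inertia $(p,q)$. With $J=\operatorname{diag}(I_p,-I_q)$, the terms containing $X$ cancel in $w^TJMw$. Hence $w^TJMw\ge\|w\|^2$, and $\|M^{-1}\|\le1$ for every $X$. By the implicit function theorem, the critical point and $f$ are analytic in $x$.

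Let $\Gamma(u,v)=(u,v,P_{\mathcal X}(uv^T))$, where $P_{\mathcal X}$ is the orthogonal projection onto $\mathcal X$, and let $\Gamma'$ be its Jacobian. Differentiating the critical point equation gives $\partial(u,v)/\partial x=M^{-1}\Gamma'^T$. Therefore
\[
\nabla f(x)=\Gamma(u,v),\qquad H(x)=\Gamma'M^{-1}\Gamma'^T .
\]
The matrix $\Gamma'$ is injective, and $\|\Gamma'\|^2\le1+\|u\|^2+\|v\|^2\le3$. Thus $H(x)$ has inertia $(p,q)$ and norm at most $3$.

Every pair $(u,v)$ in the product of the balls is the critical point for some $x$, namely $x=(\nabla\beta(u),-\nabla\beta(v),0)$. If $(a',b',X')\perp W(\R^d)$, then $a'^Tu+b'^Tv+u^TX'v$ is constant on that product. All its coefficients must vanish, so $N(f)=d$.
\end{proof}

Quadratic growth of $N$ with the rank also occurs for objectives that have a minimum. For $f$ as above, put $\tilde f=\log(1+f^2)$, which is minimized at the origin since $f(0)=0$. Because $\nabla f$ is bounded, $\nabla^2\tilde f$ is bounded, and it has rank at most $r+1$. If $w^T\nabla\tilde f$ is constant, then it is zero. Then $w^T\nabla f=0$ on the dense set where $f\ne0$, so $w=0$. Hence $N(\tilde f)=d$.

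\begin{proof}[Proof of Corollary~\ref{cor:rank}]
Let $r$ be the largest rank of $H$. The minors of $H$ are analytic, so the rank equals $r$ almost everywhere. Theorem~\ref{thm:main} gives $d\le r+r^2/4$, that is, $4(d+1)\le(r+2)^2$. Conversely, the least such integer $r$ satisfies $1\le r\le d\le r+\lfloor r^2/4\rfloor$. Theorem~\ref{thm:sharp} applies with $p=\lceil r/2\rceil$ and $q=\lfloor r/2\rfloor$.
\end{proof}

\section{Global Minimization}\label{sec:global}

Searching a grid in the common column space would give an exponent of order $r^2$ under Theorem~\ref{thm:main}, and of order $d$ in general. Algorithm~\ref{alg:search} achieves the exponent $r/2$ without looking for a subspace. It samples from a Gaussian whose variance per coordinate is the one suited to dimension $r$.

\begin{algorithm}[ht]
\caption{Gaussian search}\label{alg:search}
\begin{algorithmic}[1]
\Require An evaluation oracle for $f$, and the parameters $r,L,R,\epsilon$, with $\kappa=LR^2/\epsilon$.
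\Ensure A point $x$ with $f(x)\le\min f+\epsilon$, with probability at least $2/3$.
\State Set $n=\lceil8(600\kappa)^{r/2}\rceil$.
\State Draw $x^{(1)},\dots,x^{(n)}$ independently from the centred Gaussian with covariance $(R^2/r)I_d$.
\State Return the sample with the smallest value, found by evaluating all samples (classical) or by quantum minimum finding (Theorem~\ref{thm:search}).
\end{algorithmic}
\end{algorithm}

The samples have norm about $R\sqrt{d/r}$, so when $d\gg r$ they are far from the promised minimizer. We have to show that the set of near-minimizers is large, although its shape is unknown.

To include approximately low-rank Hessians, define for any $C^2$ function $f$ with bounded Hessian
\[
\ell_k(f)=\sup_x\max\{\lambda_k(\nabla^2f(x)),0\},\qquad
\tau_r(f)=r\,\ell_{r+1}(f)+\sum_{k=r+1}^d\ell_k(f),
\]
with $\ell_{d+1}=0$. If every Hessian has at most $r$ positive eigenvalues, then $\tau_r(f)=0$. This holds in particular on $\cF_d(L,r)$.

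\subsection{Reduction to Gaussians of rank $r$}

Let $\xi$ be a standard Gaussian vector in $\R^d$. A Gaussian of rank greater than $r$ can be split along a direction in which the objective has almost no upward curvature. The next lemma uses this once, at the minimizer of a penalized functional, so no stochastic process has to be constructed.

\begin{lemma}\label{lem:gauss}
Let $F\ge0$ be a $C^2$ function on $\R^d$ with bounded Hessian. Let $\varphi\ge0$ be lower semicontinuous with at most exponential growth. For $a\in\R^d$ and $0\preceq\Sigma\preceq I$ put
\[
G(a,\Sigma)=\E\,\varphi(a+\Sigma^{1/2}\xi)+F(a).
\]
If $G(a,\Sigma)\ge1$ whenever $\rank\Sigma\le r$, then $G(0,I)\ge1-\tau_r(F)/2$.
\end{lemma}

\begin{proof}
Write $\ell_k=\ell_k(F)$, and set $P(t)=\int_0^t\ell_{\max\{\lceil s\rceil,r+1\}}\,ds$ for $0\le t\le d$. Then $P\ge0$ and $P(d)=\tau_r(F)$. For $\eta>0$ define
\[
\Psi(a,\Sigma)=G(a,\Sigma)+\tfrac12P(\tr\Sigma)+\eta\big(\|a\|^2+2\tr\Sigma\big).
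\]
This function is finite, is lower semicontinuous by Fatou's lemma, and is at least $\eta\|a\|^2$. It therefore attains its minimum at some $(a,\Sigma)$.

Suppose that $k=\rank\Sigma>r$. By the Courant--Fischer theorem, the $k$-dimensional space $\im\Sigma$ contains a unit vector $v$ with $v^T\nabla^2F(a)v\le\ell_k$. For small $t>0$ the matrix $\Sigma'=\Sigma-tvv^T$ satisfies $0\preceq\Sigma'\preceq I$. Put $a'=a+\sqrt t\,\gamma v$, where $\gamma$ is an independent standard Gaussian scalar. We compare the four terms of $\E_\gamma\Psi(a',\Sigma')$ with those of $\Psi(a,\Sigma)$.
\begin{itemize}
\item The vectors $a'+\Sigma'^{1/2}\xi$ and $a+\Sigma^{1/2}\xi$ have the same law, so the $\varphi$ term is unchanged.
\item By Taylor's formula and dominated convergence, $\E F(a')\le F(a)+t\ell_k/2+o(t)$.
\item Since $\tr\Sigma\le k$ and $r+1\le k$, the integrand of $P$ is at least $\ell_k$ on $[0,\tr\Sigma]$. The $P$ term thus falls by at least $t\ell_k/2$.
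\item The last term changes by $\eta(t-2t)=-\eta t$.
\end{itemize}
So $\E_\gamma\Psi(a',\Sigma')\le\Psi(a,\Sigma)-\eta t+o(t)$, which contradicts minimality.

Hence the minimizer has $\rank\Sigma\le r$, and there $\Psi\ge G\ge1$. It follows that
\[
1\le\Psi(0,I)=G(0,I)+\tau_r(F)/2+2\eta d .
\]
Now let $\eta\to0$.
\end{proof}

\subsection{Success probability and query complexity}

\begin{theorem}\label{thm:hit}
Let $f\in C^2(\R^d)$ have $L$-Lipschitz gradient and a global minimizer $x^*$ with $\|x^*\|\le R$. Let $1\le r\le d$ and $\kappa=LR^2/\epsilon\ge1$, and assume $\tau_r(f)\le r\epsilon/(8R^2)$. Then
\[
\Pr\big[f(R\xi/\sqrt r)<f(x^*)+\epsilon\big]\ge\tfrac14(600\kappa)^{-r/2}.
\]
\end{theorem}

\begin{proof}
Put
\[
\sigma=\frac R{\sqrt r},\qquad F(y)=\frac{f(x^*+\sigma y)-f(x^*)}{\epsilon},\qquad b=-\frac{x^*}{\sigma},\qquad\Lambda=\frac\kappa r .
\]
Then $F\ge0$, $F(0)=0$, $\|\nabla^2F\|\le\Lambda$, $\tau_r(F)\le1/8$ and $\|b\|^2\le r$. The probability in question is
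\begin{equation}\label{eq:shift}
\Pr[F(\xi+b)<1]=e^{-\|b\|^2/2}\,\E\big[e^{b^T\xi}\,\mathbf 1\{F(\xi)<1\}\big].
\end{equation}

From $F(a-\nabla F(a)/\Lambda)\ge0$ and smoothness we get $\|\nabla F(a)\|^2\le2\Lambda F(a)$. Taylor's formula then gives
\begin{equation}\label{eq:sqrt}
F(a+v)\le\Big(\sqrt{F(a)}+\sqrt{\Lambda/2}\,\|v\|\Big)^2 .
\end{equation}
Let $\xi'$ be a standard Gaussian vector in $\R^r$, and define
\[
m=e^{-2\sqrt r}\,\Pr\Big[\|\xi'\|^2\le\frac1{2\Lambda}\Big],\qquad
\varphi(y)=\frac{e^{b^Ty}}m\,\mathbf 1\{F(y)<1\}+\frac{(b^Ty)^2}{4r}.
\]

We check the hypothesis of Lemma~\ref{lem:gauss} for $\varphi$ and $4F$. Let $0\preceq\Sigma\preceq I$ have rank at most $r$. If $F(a)\ge1/4$, the term $4F(a)$ is already at least $1$. If $|b^Ta|\ge2\sqrt r$, the second term of $\varphi$ has expectation at least $1$.

In the remaining case, write $\Sigma=QQ^T$ with $Q\in\R^{d\times r}$ and $\|Q\|\le1$. By \eqref{eq:sqrt}, $F(a+Q\xi')<1$ whenever $\|\xi'\|^2\le1/(2\Lambda)$. That event is invariant under $\xi'\mapsto-\xi'$, so the first term of $\varphi$ has expectation at least
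\[
\frac{e^{b^Ta}}m\,\E\Big[\cosh(b^TQ\xi')\,\mathbf 1\Big\{\|\xi'\|^2\le\frac1{2\Lambda}\Big\}\Big]\ge1 .
\]

Lemma~\ref{lem:gauss} now gives $\E\varphi(\xi)\ge1-\tau_r(4F)/2\ge3/4$. The second term of $\varphi$ contributes $\|b\|^2/(4r)\le1/4$. So the expectation in \eqref{eq:shift} is at least $m/2$.

Finally, $1/(2\Lambda)=2r\theta$ with $\theta=1/(4\kappa)\le1$. The Gaussian density decreases along rays, so scaling and Markov's inequality give
\[
\Pr[\|\xi'\|^2\le2r\theta]\ge\theta^{r/2}\Pr[\|\xi'\|^2\le2r]\ge\theta^{r/2}/2 .
\]
Thus \eqref{eq:shift} is at least $\frac14e^{-r/2-2\sqrt r}(4\kappa)^{-r/2}\ge\frac14(4e^5\kappa)^{-r/2}$, and $4e^5<600$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:queries}]
\emph{Upper bounds.} For $f\in\cF_d(L,r)$ we have $\tau_r(f)=0$. By Theorem~\ref{thm:hit}, the list in Algorithm~\ref{alg:search} contains an $\epsilon$-minimizer except with probability $e^{-2}$. The classical version makes $n$ queries. The quantum version makes $O(\sqrt n)$ queries and fails with probability at most $e^{-2}+1/8<1/3$.

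\emph{Lower bounds.} We use the standard hidden-well construction \cite{NY}. Let $\rho=\sqrt{12\epsilon/L}$, and let $y_1,\dots,y_K$ be a maximal set of points at mutual distance at least $2\rho$ in the ball of radius $R$ in $\R^r$. Balls of radius $2\rho$ around them cover that ball, so
\[
K\ge(R/2\rho)^r=(\kappa/48)^{r/2}>2 .
\]
Write $\pi(x)$ for the first $r$ coordinates of $x$, and put
\[
f_j(x)=-2\epsilon\,\max\{0,\,1-\|\pi(x)-y_j\|^2/\rho^2\}^3 .
\]
For $t=\|y\|^2\le1$, each eigenvalue of the Hessian of $(1-\|y\|^2)^3$ is $-6(1-t)^2$ or $(1-t)(30t-6)$. Both lie in $[-6,6]$. Hence $f_j\in\cF_d(L,r)$, and its minimum $-2\epsilon$ is attained at $(y_j,0)$.

The sets $\{f_j<0\}$ are disjoint, so an $\epsilon$-minimizer determines $j$. At any given $x$, at most one of the $f_j$ has a nonzero value, gradient or Hessian. A query can therefore be simulated, also coherently, by two queries to a search oracle that marks $j$. Theorem~\ref{thm:search} gives the lower bounds $\Omega(K)$ and $\Omega(\sqrt K)$. They hold even if each query also returns the gradient and the full Hessian.
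\end{proof}

\section{Conclusion}\label{sec:conclusion}

When the assumptions of \cite{ZHLT} hold at every point, they make the objective low-dimensional in two senses. For analytic objectives and for objectives of constant rank, all negative curvature directions lie in one space of dimension at most $r+pq$, and this bound is exact. For every $C^2$ objective in the class, global minimization has the classical and quantum query complexity of an $r$-dimensional problem, up to the constant in the base.

The first result needs exact rank and a gradient that is Lipschitz on all of $\R^d$. It does not restrict a single low-rank Hessian, and it does not bound the conditioning of a basis of the common column space. The second result allows approximate rank, but it counts queries rather than gates and does not constrain the norm of the output. We do not know whether Theorem~\ref{thm:main} remains true for analytic $f$ when the bound on the Hessian is weakened to $\|H(x)\|=o(\|x\|)$.

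\appendix

\section{Deferred proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:chart}]
\emph{Local form.} Let $x_1$ be any point at which the block $f_{yy}$ is invertible. By the inverse function theorem, $\Theta$ maps a neighbourhood $\cN_1$ of $x_1$ diffeomorphically onto a product of balls $U_1\times V_1$ centred at $\Theta(x_1)$. Write the inverse as $(Y_1(u,z),z)$. The partial Legendre transform
\[
h(u,z)=u^TY_1(u,z)-f(Y_1(u,z),z)
\]
satisfies $\nabla_uh=Y_1$ and $\nabla_zh=-\nabla_zf(Y_1,z)$. Both are $C^1$, so $h$ is $C^2$. Since $\partial_zY_1=-f_{yy}^{-1}f_{yz}$,
\[
h_{zz}=-\big(f_{zz}-f_{zy}f_{yy}^{-1}f_{yz}\big)=0 .
\]
The Schur complement vanishes because $\rank H\le r$. Hence $h$ and $Y_1$ are affine in $z$.

Take $x_1=x_0$, call the resulting sets $\cN,U,V$, and write $h=\phi(u)+z^T\psi(u)$. This gives (a). The matrix $\nabla^2\phi(u)$ is the inverse of $f_{yy}$ at $\Theta^{-1}(u,0)$. It is continuous and invertible on $U$ and has inertia $(p,q)$ at the centre. This gives (b).

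\emph{Extension to all $z$.} Define $Y(u,z)=\nabla(\phi+\psi_z)(u)$ on $U\times\R^{d-r}$. We claim that
\begin{equation}\label{eq:leaf}
\nabla_yf(Y(u,z),z)=u\qquad\text{for all }(u,z)\in U\times\R^{d-r}.
\end{equation}
Let $E$ be the interior of the set on which this identity holds. Differentiating in $u$ gives $f_{yy}(Y,z)\,\partial_uY=I$ on $E$. Fix $u_0\in U$. The slice $E_0=\{z:(u_0,z)\in E\}$ is open and contains $V$, so it suffices to show that it is closed.

Let $z_0$ be in the closure of $E_0$, and put $x_1=(Y(u_0,z_0),z_0)$. By continuity, $\Theta(x_1)=(u_0,z_0)$ and $f_{yy}(x_1)\,\partial_uY(u_0,z_0)=I$. So the local form applies at $x_1$ and provides $\cN_1,U_1,V_1,Y_1$.

Choose $z_1\in E_0$ so close to $z_0$ that $(Y(u_0,z_1),z_1)\in\cN_1$. On a small product neighbourhood $U_2\times V_2\subseteq E$ of $(u_0,z_1)$, the point $(Y(u,z),z)$ lies in $\cN_1$ and is mapped to $(u,z)$ by $\Theta$. Hence $Y=Y_1$ there. Both maps are affine in $z$, so they agree on $U_2\times V_1$. This open set therefore lies in $E$, and $z_0\in E_0$. This proves \eqref{eq:leaf}.

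Since $\nabla f$ is $L$-Lipschitz, \eqref{eq:leaf} gives $\|u-u'\|\le L\|Y(u,z)-Y(u',z)\|$, which is (c).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
After a congruence we may assume $A=J=\operatorname{diag}(I_p,-I_q)$. The block-diagonal matrices with blocks of sizes $p$ and $q$ have codimension $pq$ among the symmetric matrices. If $\dim\cS>pq$, then $\cS$ contains a nonzero block-diagonal matrix $B$. The matrix $JB$ is symmetric and nonzero, so it has a real eigenvalue $\mu\ne0$. Then $J-B/\mu\in A+\cS$ is singular, a contradiction.
\end{proof}

\section{The hypotheses of Theorem~\ref{thm:main} are needed}\label{app:examples}

\subsection{Without a Lipschitz gradient}

For $d\ge2$ take the following polynomial variant of Sacksteder's example:
\[
f(x)=\sum_{k=2}^dx_k\,x_1^{k-1}.
\]
Its Hessian is supported on the first row and column, and its second column is $e_1$. So the rank is exactly $2$ everywhere. The entries of the first column below the diagonal are $(1,2x_1,\dots,(d-1)x_1^{d-2})$, and these vectors span $\R^{d-1}$ as $x_1$ ranges over any interval. Hence $N(f)=d$. The same example shows that no bound holds on a bounded domain, where its gradient is Lipschitz.

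\subsection{Without analyticity or constant rank}

Let $\chi\ne0$ be smooth with compact support in $(0,1)$, and put
\[
f(x)=\sum_{k=2}^d\chi(x_1-k)\cos x_k .
\]
As in the example of \cite{TraceNorm}, the coordinate $x_1$ selects which other coordinate is active. Near any point at most one summand is nonzero, so $f\in\cF_d(L,2)$ with $L$ independent of $d$. For $k\ge2$, the $k$-th column of the Hessian is
\[
-\chi'(x_1-k)\sin x_k\;e_1-\chi(x_1-k)\cos x_k\;e_k .
\]
As $x$ varies, these columns span $e_1$ and $e_k$. Hence $N(f)=d$. This agrees with Theorem~\ref{thm:component}, because the rank drops to zero between consecutive slabs. Theorem~\ref{thm:queries} still applies to this function.

\end{document}
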